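\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\U}{\mathsf U}
\newcommand{\M}{\mathsf M}
\newcommand{\D}{\mathcal D}
\newcommand{\Code}{\mathcal C}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
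\newcommand{\wh}[1]{\widehat{#1}}
\title{Sharp Thresholds for the Non-Evolvability of Monotone DNF:\\
Relevant Variables and Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Foroughmand-Araabi and Goliaei (2026) proved that monotone DNF is not evolvable
under the uniform distribution. We find the exact extent of this hardness in two
directions. First, monotone DNFs with $n$ terms and $k(n)$ relevant variables are
evolvable if and only if $k(n)=O(\log n)$, that is, only when their truth tables
have polynomial size. Second, when the bias of each input bit is drawn from
$[-\sigma,\sigma]$, monotone DNF has polynomial statistical-query cost if and only
if $\sigma=\Omega(1)$. The constant perturbation in the smoothed DNF learner of
Kalai, Samorodnitsky, and Teng is therefore necessary for statistical queries,
even on monotone targets.

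Both results come from one construction. It shows that learning $s$-term monotone
DNF on only $\Lambda\log s$ variables, with $Q$ queries of tolerance $\tau$,
requires $Q\tau^{-2}\ge s^{\Omega(\log\Lambda/\log\log\Lambda)}$, already when
$\Lambda$ is a large constant. Exhaustive search costs $s^{O(\log\Lambda)}$. The
proof builds a rare monotone gate with a long gap in its Fourier spectrum and
places overlapping copies of it along a random coset of a linear code.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

In Valiant's model of \emph{evolvability}~\cite{Val09}, a hypothesis approaches an
unknown Boolean function through mutations that are selected by their estimated
correlation with that function. Feldman~\cite{Fel08} showed that a class is
evolvable over a distribution exactly when it can be learned efficiently from
correlational queries, a special case of the \emph{statistical queries} (SQs) of
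Kearns~\cite{Kea98}. Unconditional SQ lower bounds thus rule out evolution.

For general DNF under the uniform distribution $\U_n$, such bounds come from
parities~\cite{BFJ+94}. A parity of $\log s$ bits has at most $s$ terms, and there
are $\binom n{\log s}$ of them. This is superpolynomial in $s$ as soon as
$n=\omega(\log s)$, and it matches Verbeurgt's search over short
terms~\cite{Ver90}. Kalai, Samorodnitsky, and Teng~\cite{KST09}, extending
\cite{KT08}, showed that the obstacle disappears when the biases of the input bits
are randomly perturbed by a constant amount: DNF then becomes learnable in
polynomial time.

Monotone DNF is easier in some ranges of the parameters~\cite{BT96,Ser04,Fel12},
and lower bounds for it were long missing. Feldman, Lee, and
Servedio~\cite{FLS11} obtained SQ lower bounds for monotone formulas of depths $3$
and $4$. Foroughmand-Araabi and Goliaei~\cite{FG26} recently reached depth $2$.
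Their hard function is a disjunction of $B$ copies of a rare gate on hidden
disjoint blocks. The gate is calibrated on all sets of $t$ variables, for a fixed
$t$, and the resulting bound is about $B^{t/2}$. For each polynomial that is ruled
out, these functions have $s^{\Omega(1)}$ relevant variables.

Letting $t$ grow in that construction cannot reduce the number of variables to
$\poly(\log s)$. The gate has $m\ge t^2$ variables and spends separate terms on
each $t$-subset of them, so its size bound $s$ is at least $\binom mt\ge t^t$. If
$B=\poly(\log s)$, then $B^t=s^{O(1)}$. This left open whether monotonicity makes
DNF easy when there are few relevant variables, or when the distribution is
perturbed by a slowly vanishing amount.

We show that it does neither. In both respects monotone DNF becomes hard for
statistical queries at the same point as general DNF. Our bounds concern
statistical queries and evolution, and make no claim about unrestricted learning
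from examples.

\subsection{Statistical-query lower bounds}

A \emph{monotone DNF} is a disjunction of conjunctions of unnegated variables,
called its \emph{terms}; the constants $0$ and $1$ are allowed. We write $|x|$ for
Hamming weight and $\log$ for the binary logarithm.

A statistical query to a target $F:\bits^n\to\bits$ under a distribution $\D$ is a
function $\psi:\bits^n\times\bits\to[-1,1]$. A \emph{legal} answer at tolerance
$\tau$ is any number within $\tau$ of $\E_{\D}\psi(X,F(X))$. Correlational queries
are those of the form $g(x)(2F(x)-1)$. A learner knows $\D$, is adaptive and
randomized, and has no limit on its computation. It makes at most $Q\ge1$ queries
at tolerance $\tau\le1$, and its \emph{cost} is $Q\tau^{-2}$. It outputs any
function $A:\bits^n\to[0,1]$, whose \emph{loss} is $\E_\D|A-F|$. It learns a class
to loss $\eps$ if, for every target in the class and every legal oracle, its loss
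is at most $\eps$ with probability at least $2/3$.

\begin{theorem}[Few variables]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Suppose that
$\Lambda=n/\log s$ satisfies $C\le\Lambda\le2^{(\log s)^{1/16}}$. Learning
$s$-term monotone DNF under $\U_n$ to loss $1/(100\log s)$ requires
\begin{equation}\label{eq:main}
 Q\tau^{-2}\ge s^{\,c\log\Lambda/\log\log\Lambda}.
\end{equation}
If also $n\ge(\log s)^2(\log\log s)^{30}$, then \eqref{eq:main} holds for learning
to loss $0.49$.
\end{theorem}

For $z\in[-1,1]^n$, let $\D_z$ be the product distribution with
$\E[2X_i-1]=z_i$. In the \emph{$\sigma$-smoothed model} the target is fixed first,
and $z$ is then drawn uniformly from $[-\sigma,\sigma]^n$ and given to the learner.
Queries and loss refer to $\D_z$, and the success probability includes the choice
of $z$. This is the model of~\cite{KT08,KST09}, centered at the uniform
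distribution.

\begin{theorem}[Smoothed distributions]\label{thm:smooth}
There are absolute constants $c,C>0$ with the following property. Suppose that
$C\le\Lambda\le2^{(\log n)^{1/16}}$ and $0\le\sigma\le1/\Lambda$. Learning
$n$-term monotone DNF on $n$ variables to loss $0.49$ in the $\sigma$-smoothed
model requires
\[
 Q\tau^{-2}\ge n^{\,c\log\Lambda/\log\log\Lambda}.
\]
This remains true if the learner may pose each query under a distribution
$\D_{z'}$ of its choice, with $z'\in[-\sigma,\sigma]^n$.
\end{theorem}

\begin{remark}[Known upper bounds]\label{rem:upper}
Both exponents are optimal up to the factor $\log\log\Lambda$, taking
$\sigma=1/\Lambda$ in Theorem~\ref{thm:smooth}. We do not know whether this factor
can be removed.

For $\norm z_\infty\le1/2$, Feldman~\cite[Sections 3--4]{Fel12} shows that any
$s$-term DNF can be reconstructed to loss $\eps$ from its $\D_z$-Fourier
coefficients of degree at most $\ell=O(\log(s/\eps))$, each known to within
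$\beta=(\eps/s)^{O(1)}$. For $z=0$, $n=\Lambda\log s$, and $\eps\ge1/s$, querying
all of these coefficients costs $s^{O(\log\Lambda)}$.

For random $z$ and $0<\sigma<1/2$, Kalai and Teng~\cite[Lemma 4]{KT08} prove the
following. Except with probability $\alpha^{1/2}\beta^{-5/2}(2/\sigma)^{2\ell}$,
whenever a set of size at most $\ell$ has a coefficient of magnitude at least
$\beta$, all its subsets have coefficients of magnitude above $\alpha$. The large
coefficients can therefore be found by adding one variable at a time, with
Parseval's identity bounding the number of sets kept. This costs
$n(s/\eps)^{O(\log(1/\sigma))}$.

Finally, the power $(\log s)^2$ in Theorem~\ref{thm:main} cannot be lowered. Every
monotone function can be learned to any constant loss from its coefficients of
degree $O(\sqrt n)$~\cite{BT96}, at cost $\poly(s)$ when
$n\le(\log s/\log\log s)^2$.
\end{remark}

\subsection{The two thresholds}

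We use Feldman's equivalence~\cite{Fel08} in the following form. A class is
evolvable under $\U_n$ if and only if it can be learned to loss $\eps$ from
correlational queries with running time and inverse tolerance $\poly(n,1/\eps)$.

\begin{corollary}\label{cor:junta}
Let $k(n)\le n$. The class of monotone DNFs on $n$ variables with at most $n$ terms
and at most $k(n)$ relevant variables is evolvable under $\U_n$ if and only if
$k(n)=O(\log n)$. The negative statement holds even if the relevant variables are
known to be among the first $k(n)$.
\end{corollary}
\begin{proof}
Let $k=O(\log n)$. By monotonicity, $\E[F(X)(2X_i-1)]$ is at least $2^{-k}$ for a
relevant variable, and it is zero for any other. Thus $n$ correlational queries of
tolerance $2^{-k}/3$ find the relevant variables, and $2^k$ more read the truth
table.

Now suppose that $k(n)/\log n\to\infty$ along a subsequence, and put
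$n'=\min(k(n),\lfloor\log^2n\rfloor)$. Averaging queries and hypotheses over the
unused coordinates turns a learner for the class into a learner for $n$-term
monotone DNF on $n'$ variables, with the same cost and loss. By
Theorem~\ref{thm:main}, at loss $1/(100\log n)$ this cost is $n^{\omega(1)}$ along
the subsequence.
\end{proof}

\begin{corollary}\label{cor:smooth}
Let $0<\sigma(n)\le1/4$. In the $\sigma$-smoothed model, $n$-term monotone DNF on
$n$ variables can be learned to loss $\eps$ at cost $\poly(n,1/\eps)$ if and only
if $\sigma(n)=\Omega(1)$.
\end{corollary}
\begin{proof}
Sufficiency is due to~\cite{KST09}; see Remark~\ref{rem:upper}. If $\sigma(n)\to0$
along a subsequence, apply Theorem~\ref{thm:smooth} with
$\Lambda=\min(1/\sigma,\log n)$.
\end{proof}

\section{Proof overview}\label{sec:overview}

Two integers $K$ and $t$ govern the construction. The hard functions have
$2^{O(t\log K)}$ terms on $2^{O(K)}t$ variables, and learning them costs
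$2^{\Omega(Kt)}$. What matters is that $K$ may stay constant while $t$ grows. As
in~\cite{FG26}, we exhibit a prior under which every query has almost the same
value on almost all targets (Section~\ref{sec:variance}).

The gate of~\cite{FG26} is designed so that its Fourier levels $2,\dots,t$ nearly
vanish. We ask for less: the part of degree at most $t$ may be any polynomial in
$|x|$ of degree $d\approx t/K^3$. This can be arranged on $m=K^{14}t$ variables,
where it amounts to only $2^{O(t\log K)}$ linear conditions.

The surviving polynomial would reveal the position of an isolated copy of the
gate, so we use overlapping copies. The variables form a grid with $m$ rows of
length $2^K$. Each copy reads one cell in each row, and the copies are indexed by a
random coset of a linear code. Since the code has large dual distance, the
low-degree parts combine into a function that does not depend on the coset. Since
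it has large distance, the high-degree part of one copy remains of high degree when
multiplied by a few others. Detecting that part requires guessing $t/2$ of its
cells (Section~\ref{sec:code}). The grid is so small that a bias of $2^{-K}$ on each
cell has density of squared $L^2$ norm at most $2^t$. This is negligible against
$2^{\Omega(Kt)}$, and the smoothed bound follows (Section~\ref{sec:main}).

For the gate we borrow three devices from~\cite{FG26}: products of a long
conjunction (a \emph{trigger}) with a random DNF (a \emph{pool}, as in
Talagrand~\cite{Tal96}); positive mixtures of pools obtained from a Gamma integral
by cancelling its tail; and superlevel sets of a linear function perturbed by a
character. Section~\ref{sec:mixture} constructs a mixture whose profile is a
polynomial of degree less than $d$ near the middle of the cube.
Section~\ref{sec:direction} deduces that small monotone DNFs can move the unwanted
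Fourier coefficients in any prescribed direction. Section~\ref{sec:greedy} then
removes these coefficients greedily, by a potential argument in the style of the
perceptron~\cite{Nov62}, with triggers that lengthen as the residual shrinks. This
takes the place of the selectors and the fixed-point theorem in~\cite{FG26}. No
result of that paper is assumed.

\section{From small variance to SQ hardness}\label{sec:variance}

A \emph{prior} $\Pi$ is a distribution on targets, and its \emph{mean} is
$h(x)=\E_{F\sim\Pi}F(x)$. The next lemma adapts \cite[Lemma 3.1]{FG26} to several
input distributions.

\begin{lemma}\label{lem:reference}
Let $\mathfrak D$ be a set of distributions on $\bits^n$ such that
\begin{equation}\label{eq:kappa}
 \Var_{F\sim\Pi}\bigl(\E_{\D'}[gF]\bigr)\le\kappa
 \qquad\text{for all }\D'\in\mathfrak D\text{ and }g:\bits^n\to[-1,1].
\end{equation}
Let $\D\in\mathfrak D$ and $\eps<V:=\E_\D\min(h,1-h)$. For every learner that
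queries under members of $\mathfrak D$, there is a legal oracle against which it
attains loss at most $\eps$ under $\D$ with probability at most
\[
 \frac{4Q\kappa}{\tau^2}+\frac{\kappa}{(V-\eps)^2},
\]
over $F\sim\Pi$ and its own randomness.
\end{lemma}
\begin{proof}
The oracle returns the average of the true answer over $\Pi$ when this is legal,
and the true answer otherwise. Fix the learner's randomness and consider the run in
which every answer is the average. Its queries and its output $A$ do not depend on
$F$. Since $\psi(x,F(x))=\psi(x,0)+F(x)(\psi(x,1)-\psi(x,0))$, each true answer has
variance at most $4\kappa$. By Chebyshev's inequality, the actual run differs from
this one with probability at most $4Q\kappa/\tau^2$. The loss of $A$ is
$\E_\D[A+(1-2A)F]$. Over $F\sim\Pi$ it has mean $\E_\D[A(1-h)+(1-A)h]\ge V$ and
variance at most $\kappa$, which gives the second term.
\end{proof}

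\section{Constructing hard families from cosets of a code}\label{sec:code}

From now on $K$ and $t$ are integers with $K\ge K_0$ and $t\ge K^{15}$, where $K_0$
is a sufficiently large absolute constant. Set
\[
 m=K^{14}t,\qquad d=\lfloor t/K^3\rfloor,\qquad w=\lceil15t\log K\rceil,\qquad
 L=2^K,\qquad n_0=Lm.
\]
We use the following consequences without further comment:
\[
 100t\le w\le Kt/1000,\qquad m\le t^2,\qquad e^{m/L}\le2^t,\qquad
 \sum_{i\le t}\binom mi\le(em/t)^t\le2^w.
\]

Norms and inner products refer to the uniform distribution. Write
$\chi_S(x)=\prod_{i\in S}(2x_i-1)$ and $\wh f(S)=\ip f{\chi_S}$, and let
$f^{\le t}$ be the part of $f$ of degree at most $t$. Let $\W$ be the space of
functions on $\bits^m$ that have degree at most $t$ and are orthogonal to
$1,|x|,\dots,|x|^d$. Let $\M$ be the orthogonal projection onto $\W$. For every $g$
of degree at most $t$ and every $f$,
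\begin{equation}\label{eq:norms}
 \norm g_\infty\le\sum_S|\wh g(S)|\le2^{w/2}\norm g_2,\qquad
 \norm{\M f}_2\le\|f^{\le t}\|_2\le2^{w/2}\norm f_1.
\end{equation}

\begin{definition}\label{def:gate}
A \emph{gap gate} is a function $G=\bigvee_{i=1}^I(T_i\wedge H_i)$ on $\bits^m$
such that:
\begin{enumerate}
\item[(G1)] $I\le2^{10w}$, each $T_i$ is a conjunction of at least $16w$ distinct
 variables, and each $H_i$ is a monotone DNF with at most $2^{4w}$ terms;
\item[(G2)] $T_1$ has exactly $16w$ variables, and $H_1\equiv1$;
\item[(G3)] $\norm{\M G}_2\le2^{-Kt-w}$.
\end{enumerate}
\end{definition}

The code comes from the usual Gilbert--Varshamov argument.

\begin{lemma}\label{lem:code}
Let $q=Kd$. There is a linear code $\Code\subseteq\F_L^m$ of dimension $2q$ such
that any $q$ coordinates of a uniform codeword are independent and uniform, and
distinct codewords agree in fewer than $4q$ coordinates.
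\end{lemma}
\begin{proof}
Take a uniformly random $2q\times m$ generator matrix. Some $q$ columns are
linearly dependent with probability at most $\binom mqL^{-q}\le(em/(qL))^q$. Some
nonzero message is encoded with at least $4q$ zeros with probability at most
$L^{2q}\binom m{4q}L^{-4q}\le(em/(4q\sqrt L))^{4q}$. Both are below $1/2$, because
$m/q\le2K^{16}$ and $L=2^K$.
\end{proof}

\begin{lemma}\label{lem:prior}
If a gap gate exists, then there is a prior $\Pi_0$ on monotone DNFs with $n_0$
variables and at most $2^{15w}$ terms that has the following properties, where
$h_0$ is its mean and $p_0=\E h_0$.
\begin{enumerate}
\item[(a)] $\Var_{F\sim\Pi_0}\ip gF\le2^{-Kt/3}\norm g_2^2$ for every real
 function $g$.
\item[(b)] $2^{-16w}\le p_0\le2^{-5w}$ and $\E h_0^2\le(1+2^{-w})e^{m/L}p_0^2$.
\item[(c)] $h_0(x)\ge2^{-32w}$ whenever $|x|\ge n_0/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index the variables by the grid $[m]\times\F_L$. A word $c\in\F_L^m$ selects the
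\emph{block} $x_c=(x_{1,c_1},\dots,x_{m,c_m})$. Let $G$ be a gap gate, and let
$G^\pi$ be $G$ with its inputs permuted by $\pi$. For a uniform permutation $\pi$ of
$[m]$ and an independent uniform $a\in\F_L^m$, put
\[
 F(x)=\bigvee_{c\in\Code}G^\pi(x_{a+c}).
\]
The number $N=|\Code|=2^{2K^2d}$ satisfies $N^K\le4^t$. Hence $F$ has at most
$2^{15w}$ terms, and $\Code$ has at most $4^t$ nonempty subsets of size at most $K$.
By (G1) and (G2), $p=\E G$ lies in $[2^{-16w},2^{-6w}]$.

In a family of at most $K$ distinct blocks $a+c$, each block shares at most
$4qK\le t/2$ variables with the union of the others. So, conditionally on any values
of the other blocks in the family, the gate accepts a given block with probability
at most
\begin{equation}\label{eq:fire}
 2^{10w}\,2^{-16w+t/2}\le2^{-5w}.
\end{equation}

\paragraph{Proof of (a).}
Assume $\norm g_2=1$ and fix $\pi$. Write
\[
 G^\pi=\phi+\M G^\pi+\Delta,
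\]
where $\phi$ is the projection onto the span of $1,|x|,\dots,|x|^d$ and $\Delta$ is
the part of degree greater than $t$. The function $\phi$ does not depend on $\pi$.
By \eqref{eq:norms} and (G3), we have $\norm\phi_\infty\le2^wp\le1$ and
$\norm{\M G^\pi}_\infty\le2^{-Kt}$, and so $\norm\Delta_\infty\le3$. We compare $F$
with
\[
 \Phi(x)=\sum_{\substack{B\subseteq\Code\\1\le|B|<K}}(-1)^{|B|+1}
         \prod_{c\in B}\phi(x_{a+c}).
\]
By Newton's identities, $\Phi$ is a fixed polynomial in the power sums
$\sum_{c\in\Code}\phi(x_{a+c})^j$ with $j<K$. As $\phi^j$ has degree at most $q$, for
fixed $x$ the map $c\mapsto\phi(x_c)^j$ is a sum of functions of at most $q$
coordinates of $c$. By Lemma~\ref{lem:code}, its average over any coset of $\Code$
equals its average over $\F_L^m$. Thus $\Phi$ depends on neither $a$ nor $\pi$.

By Bonferroni's inequalities, $F$ differs from the analogous sum with $G^\pi$ in
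place of $\phi$ by at most $\sum_{|B|=K}\prod_{c\in B}G^\pi(x_{a+c})$. By
\eqref{eq:fire}, this has $L^2$ norm at most $4^t2^{-5wK/2}\le4^t2^{-Kt}$. For
$B=\{c^1,\dots,c^j\}$ with $j<K$, telescoping gives
\[
 \prod_{c\in B}G^\pi(x_{a+c})-\prod_{c\in B}\phi(x_{a+c})
 =\sum_{i=1}^j(\M G^\pi+\Delta)(x_{a+c^i})
   \prod_{l<i}\phi(x_{a+c^l})\prod_{l>i}G^\pi(x_{a+c^l}).
\]
Each summand containing $\M G^\pi$ is bounded by $2^{-Kt}$.

Let $\Psi_a$ be a summand containing $\Delta$, so $\norm{\Psi_a}_2\le3$. Every
character in $\Delta(x_{a+c^i})$ has more than $t$ variables in block $a+c^i$, and
the other factors involve at most $t/2$ variables of that block. Every set in the
Fourier support of $\Psi_a$ therefore meets more than $t/2$ rows. It also lies in
the union $U_a$ of the blocks $a+c$ with $c\in B$. A fixed cell belongs to $U_a$
with probability at most $K/L$, independently for cells in different rows. By
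Cauchy--Schwarz,
\[
 \E_a\ip g{\Psi_a}^2
 \le9\sum_{S\text{ meets more than }t/2\text{ rows}}\wh g(S)^2\,
      \Prb_a(S\subseteq U_a)
 \le9(K/L)^{t/2}.
\]
Adding all these errors with the triangle inequality yields
\[
 \bigl(\E_a\ip g{F-\Phi}^2\bigr)^{1/2}
 \le4^t\bigl((K+1)2^{-Kt}+3K(K/L)^{t/4}\bigr)\le2^{-Kt/6}.
\]
This holds for every $\pi$, with the same $\Phi$, and (a) follows.

\paragraph{Proof of (b).}
Clearly $p\le p_0\le Np\le2^{-5w}$. Bonferroni's inequality and \eqref{eq:fire}
also give $p_0\ge Np-N^2p\,2^{-5w}\ge(1-2^{-4w})Np$. Let $\xi_i$ be the average of
$2x_{i,j}-1$ over row $i$. These variables are independent, with mean $0$ and
variance $1/L$. For uniform $c\in\F_L^m$,
\[
 h_0(x)\le N\,\E_\pi\E_cG^\pi(x_c),\qquad
 \E_cG^\pi(x_c)=\sum_{S\subseteq[m]}\wh{G^\pi}(S)\prod_{i\in S}\xi_i.
\]
All Fourier coefficients of $G^\pi$ have magnitude at most $p$. By convexity,
$\E h_0^2\le N^2p^2(1+1/L)^m$, which proves (b).

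\paragraph{Proof of (c).}
The copy of $T_1$ on block $a$ is a term of $F$. Its $16w$ cells can be generated
one at a time, each uniform among the cells of the rows not yet used. If
$|x|\ge n_0/2$, each holds a $1$ with conditional probability at least
$1/2-16w/m\ge1/4$.
\end{proof}

These targets rarely accept, so we take disjunctions of independent copies. The
copies may share variables.

\begin{lemma}\label{lem:copies}
Let $R\le2^{32w}$, and let $J_1,\dots,J_R$ be ordered $n_0$-subsets of $[n]$. Let
$\Pi$ be the law of $F(x)=\bigvee_{j=1}^RF_j(x_{J_j})$ for independent
$F_j\sim\Pi_0$. Then $F$ has at most $2^{47w}$ terms, its mean is
$h(x)=1-\prod_j(1-h_0(x_{J_j}))$, and \eqref{eq:kappa} holds with
\[
 \kappa=2^{-Kt/4},\qquad\mathfrak D=\{\D_z:\norm z_\infty\le1/L\}.
\]
\end{lemma}
\begin{proof}
Only \eqref{eq:kappa} needs an argument. The marginal of $\D_z$ on $J_j$ has a
density $\varrho$ with respect to $\U_{n_0}$, and
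$\norm\varrho_2^2=\prod_{i\in J_j}(1+z_i^2)\le e^{m/L}\le2^t$. Fix all copies except
$F_j$. Then $\E_{\D_z}[gF]$ is a constant plus $\ip{g'}{F_j}$, where
\[
 g'(y)=\varrho(y)\,\E_{\D_z}\Bigl[g(X)\prod_{l\ne j}(1-F_l(X_{J_l}))
        \Bigm|X_{J_j}=y\Bigr].
\]
Since $|g'|\le\varrho$, the variance over $F_j$ is at most $2^t2^{-Kt/3}$. The
Efron--Stein inequality bounds the total variance by the sum of the expected
conditional variances, which is at most $R\,2^{t-Kt/3}\le2^{-Kt/4}$.
\end{proof}

\section{The gap-gate theorem and the main lower bounds}\label{sec:main}

The following theorem is proved in Sections~\ref{sec:mixture}--\ref{sec:greedy}. We
first derive the main results from it.

\begin{theorem}[Gap-gate theorem]\label{thm:gate}
A gap gate exists for all integers $K\ge K_0$ and $t\ge K^{15}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be the largest integer with $2^KK^{14}\le\Lambda$, and let
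$t=\lfloor\log s/(800\log K)\rfloor$. Taking $C$ large makes both $K$ and $s$ large,
and gives $\frac12\log\Lambda\le K\le\log\Lambda-1$. Since $K^{16}\le\log s$, we have
$t\ge K^{15}$. Also $50w\le\log s$ and $n_0\le n$. We apply Lemma~\ref{lem:copies}
with all $J_j$ equal, so the targets have at most $s$ terms and $h=1-(1-h_0)^R$. It
remains to choose $R$.

By Lemma~\ref{lem:prior}(b,c), we have $2^{-32w}\le h_0\le1/2$ with probability at
least $1/2-2p_0\ge1/4$. So for some integer $1\le j\le32w$, the event
$2^{-j-1}\le h_0\le2^{-j}$ has probability at least $1/(128w)$. Take $R=2^j$. On
this event $1/4\le(1-h_0)^R\le e^{-1/2}$, and therefore
\[
 V=\E\min(h,1-h)\ge\frac1{512w}\ge\frac1{11\log s}.
\]
For $\eps=1/(100\log s)$ and $\kappa=2^{-Kt/4}\le1/s$, the second term in
Lemma~\ref{lem:reference} is below $1/6$. Success with probability $2/3$ thus forces
\begin{equation}\label{eq:cost}
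 Q\tau^{-2}\ge\tfrac18\,2^{Kt/4}=s^{\Omega(K/\log K)},
\end{equation}
which is \eqref{eq:main}.

Suppose now that $\Lambda\ge(\log s)(\log\log s)^{30}$. By the maximality of $K$,
\[
 \frac mL\le\frac{2(K+1)^{14}K^{14}t}{\Lambda}
 \le\frac{2(\log\Lambda)^{28}\log s}{\Lambda}
 =O\bigl((\log\log s)^{-2}\bigr).
\]
Since $w=\Theta(\log s)$, Lemma~\ref{lem:prior}(b) shows that $p_0$ and
$\Var(h_0/p_0)$ tend to $0$ as $s\to\infty$, uniformly in $\Lambda$. Take
$R=\lceil(\ln2)/p_0\rceil\le2^{16w}$. Then $h$ tends to $1/2$ in probability, so
$V\ge0.495$ when $C$ is large. Lemma~\ref{lem:reference} with $\eps=0.49$ gives
\eqref{eq:cost} again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $K=\lfloor\log\Lambda\rfloor$ and $t=\lfloor\log n/(800\log K)\rfloor$. As
before, $t\ge K^{15}$ and $50w\le\log n$, and now $\sigma\le1/L$. Take
$R=\lceil(\ln2)/p_0\rceil$. Since $Rn_0\le2^{17w}\le n$, we can apply
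Lemma~\ref{lem:copies} with disjoint sets $J_j$. The targets have at most $n$ terms.

Let $X\sim\U_n$ and $Y_j=h_0(X_{J_j})$. The $Y_j$ are independent, and
Lemma~\ref{lem:prior}(b) gives
\[
 \Bigl|\sum_j\E Y_j-\ln2\Bigr|\le2^{-5w},\qquad
 \sum_j\E Y_j^2\le2^{t+1}p_0\le2^{-4w}.
\]
Using $|\prod_j(1-Y_j)-e^{-\sum_jY_j}|\le\sum_jY_j^2$, we obtain
\[
 \E\bigl|h(X)-\tfrac12\bigr|
 \le\sum_j\E Y_j^2+\E\Bigl|\sum_jY_j-\ln2\Bigr|\le2^{-w}.
\]
The average of $\D_z$ over $z$ is $\U_n$. By Markov's inequality, except with
probability $200\cdot2^{-w}$ over $z$,
\[
 \E_{\D_z}\min(h,1-h)=\tfrac12-\E_{\D_z}\bigl|h-\tfrac12\bigr|\ge0.495.
\]
Apply Lemma~\ref{lem:reference} for each such $z$. The prior does not depend on
$z$, and the success probability over $F$, $z$, and the learner's randomness is at
most
\[
 200\cdot2^{-w}+4Q\tau^{-2}\,2^{-Kt/4}+200^2\,2^{-Kt/4}.
\]
This reaches $2/3$ only if $Q\tau^{-2}\ge2^{Kt/4}/8=n^{\Omega(K/\log K)}$.
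\end{proof}

\section{Constructing positive mixtures with polynomial profiles}\label{sec:mixture}

Put
\[
 \eta=K^{-6},\qquad\Theta_\theta(u)=1-\exp\bigl(-(u/\theta)^t\bigr).
\]
In the next section $u$ will be $2|x|/m$. The function $\Theta_\theta$ will be the
mean of a random pool, and $u^r$ will be proportional to the mean of a random
trigger. We show that a positive mixture of pools turns $u^r$ into a polynomial of
much smaller degree near $u=1$.

\begin{lemma}\label{lem:mixture}
For every integer $r$ with $t\le r\le2Kt$, there are a positive measure $\mu$ on
$[1/2,2]$ of mass at most $2^t$ and a polynomial $P$ of degree less than $d$ such
that
\[
 \mathcal E(u)=u^r\Bigl(1+\int\Theta_\theta(u)\,d\mu(\theta)\Bigr)-P(u)
\]
satisfies $|\mathcal E(u)|\le2^{-Kt}$ for $|u-1|\le\eta$, and
$|\mathcal E(u)|\le2^{3Kt}$ for $0\le u\le2$.
\end{lemma}
\begin{proof}
Write $\theta_i=1+i\eta$, $b=d-1$, and $\zeta=(1-b/r)\theta_5$. Since
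$1/(4K^4)\le b/r\le K^{-3}$, we have $\zeta>0$ and
$\theta_{-2}-\zeta\ge1/(5K^4)$. For $\theta>0$ define
\[
 \omega(\theta)=c_0\,\theta^{-r}(\theta-\zeta)^b,
\]
with $c_0$ chosen so that $\omega(\theta_{-2})=1$. Then
$0<c_0\le(5K^4)^b\le2^t$. For $\theta\ge\theta_{-2}$,
\[
 \frac{\omega'(\theta)}{\omega(\theta)}
 =\frac{(r-b)(\theta_5-\theta)}{\theta(\theta-\zeta)}.
\]
So $\omega$ increases on $[\theta_{-2},\theta_5]$ and then decreases to $0$. On this
interval the denominator lies in $[1/(10K^4),1]$, whence
$\omega'/\omega\le140t/K\le t/14$. It follows that
\begin{equation}\label{eq:omega}
 \omega(\theta_5)\le e^{\eta t/2},\qquad
 \omega'\ge\eta t\ge1\ \text{ on }[\theta_0,\theta_3].
\end{equation}

\paragraph{A signed mixture.}
Expanding $(\theta-\zeta)^b$ and substituting $y=(u/\theta)^t$ gives, for $u>0$,
\[
 -u^r\int_0^\infty e^{-(u/\theta)^t}\omega'(\theta)\,d\theta
 =c_0\sum_{i=0}^b\binom bi(-\zeta)^{b-i}\,
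   \Gamma\Bigl(1+\frac{r-i}t\Bigr)u^i=:P(u).
\]
On $[0,2]$ we have $|P|\le2^t3^b(2K)!\le2^{3t}$. Since $\omega'$ has integral $-1$
over $[\theta_{-2},\infty)$,
\begin{equation}\label{eq:signed}
 u^r\Bigl(1+\int_{\theta_{-2}}^\infty\Theta_\theta(u)\,\omega'(\theta)\,d\theta\Bigr)
 -P(u)=u^r\int_0^{\theta_{-2}}e^{-(u/\theta)^t}\omega'(\theta)\,d\theta.
\end{equation}
Let $|u-1|\le\eta$. For $\theta\le\theta_{-2}$ we have
$|\omega'(\theta)|\le2^{t+1}r\,\theta^{-r-1}$ and $y\ge e^{\eta t}\ge t^3$, the last
inequality because $\eta t\ge t^{3/5}$. The right side of \eqref{eq:signed}
therefore has magnitude at most
\[
 2^{t+2}K\int_{t^3}^\infty y^{2K}e^{-y}\,dy\le2^{-Kt-1}.
\]

\paragraph{Removing the negative part.}
The weight $\omega'$ on the left of \eqref{eq:signed} is negative only for
$\theta>\theta_5$, where its total magnitude is $\omega(\theta_5)$. Fix such a
$\theta$ and a point $\vartheta\in[\theta_2,\theta_3]$. For $|u-1|\le\eta$, put
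\[
 \alpha=(\vartheta/\theta)^t\le e^{-\eta t},\qquad
 X=\Theta_\vartheta(u)\le(u/\vartheta)^t\le e^{-\eta t/2}.
\]
Then $\Theta_\theta(u)=1-(1-X)^\alpha=\sum_{j\ge1}c_jX^j$, where
$0\le c_j\le\alpha$ and $\sum_jc_j=1$. Truncating after $\ell=K^8$ terms changes
the sum by at most $X^\ell\le e^{-K^2t/2}$. Moreover,
\[
 X^j=\sum_{i=1}^j(-1)^{i+1}\binom ji\bigl(1-(1-X)^i\bigr),\qquad
 1-(1-X)^i=\Theta_{\vartheta i^{-1/t}}(u).
\]
Hence there are coefficients $\beta_i(\theta,\vartheta)$, independent of $u$, with
\begin{equation}\label{eq:replace}
 \Bigl|\Theta_\theta(u)-\sum_{i=1}^\ell\beta_i(\theta,\vartheta)\,
   \Theta_{\vartheta i^{-1/t}}(u)\Bigr|\le e^{-K^2t/2},\qquad
 \sum_{i=1}^\ell\sup_{\theta,\vartheta}|\beta_i|\le2^{\ell+1}e^{-\eta t}.
\end{equation}

Average the sum in \eqref{eq:replace} over uniform $\vartheta\in[\theta_2,\theta_3]$,
and integrate it against $\omega'(\theta)\,d\theta$ on $(\theta_5,\infty)$. The result
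has the form $\int\Theta_\theta(u)\,d\nu(\theta)$ for a signed measure $\nu$. Since
$\ell^{1/t}\le1+2\eta$, each random point $\vartheta i^{-1/t}$ lies in
$[\theta_0,\theta_3]$ and has density at most $2/\eta$. So $\nu$ is supported on
$[\theta_0,\theta_3]$, and by \eqref{eq:omega} its density has magnitude at most
\[
 e^{\eta t/2}\cdot2^{\ell+1}e^{-\eta t}\cdot\frac2\eta\le1,
\]
using $\eta t\ge K^9$. By \eqref{eq:omega} again,
\[
 d\mu=\mathbf 1_{[\theta_{-2},\theta_5]}\,\omega'(\theta)\,d\theta+d\nu
\]
is a positive measure of mass at most $e^{\eta t/2}+1\le2^t$. For $|u-1|\le\eta$,
replacing the signed weight by $\mu$ changes the left side of \eqref{eq:signed} by at
most $(1+\eta)^re^{\eta t/2}e^{-K^2t/2}\le2^{-Kt-1}$. This proves the first bound.
On $[0,2]$ we have $|\mathcal E|\le2^r(1+2^t)+2^{3t}\le2^{3Kt}$.
\end{proof}

\section{Realizing every direction by a monotone DNF}\label{sec:direction}

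On $\bits^m$, let $u=2|x|/m$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
 \Prb(|u-1|>\eta)\le2e^{-\eta^2m/2}=2e^{-K^2t/2}.
\end{equation}
A \emph{random conjunction of length $r$} is the conjunction of $r$ variables drawn
uniformly with replacement. It accepts a given $x$ with probability $(u/2)^r$.

\begin{lemma}\label{lem:direction}
For every integer $r$ with $t\le r\le2Kt$ and every $g\in\W$ with $\norm g_2=1$,
there is a monotone DNF $H$ with at most $2^{4w}$ terms such that
$\ip g{u^rH}\ge2^{-2w}$.
\end{lemma}
\begin{proof}
Let $\gamma=\sum_S|\wh g(S)|\le2^{w/2}$, and take $\mu,P,\mathcal E$ from
Lemma~\ref{lem:mixture}. We first show that
\[
 \Xi=\Bigl(|x|+\frac12+\frac g{2\gamma}\Bigr)
     +\Bigl(|x|+\frac12\Bigr)\int\Theta_\theta(u)\,d\mu(\theta)
\]
is a positive mixture of small monotone DNFs.

The first summand is a convex combination of the functions $|x|+(1\pm\chi_S)/2$
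with $|S|\le t$. The function $|x_S|+(1\pm\chi_S)/2$ is nondecreasing and takes values
in $\{0,\dots,|S|+1\}$. It is the sum of the indicators of its $|S|+1$ superlevel
sets, each a monotone DNF with at most $2^t$ terms. Adding the variables outside $S$
writes $|x|+(1\pm\chi_S)/2$ as a sum of $m+1$ such DNFs.

For the second summand, form the disjunction of a Poisson number, with mean
$(2/\theta)^t\le4^t$, of independent random conjunctions of length $t$. This pool
has mean $\Theta_\theta(u)$. Its conjunction with $x_i$ has mean
$x_i\Theta_\theta(u)$ and no more terms.

Thus $\Xi=Z\,\E_HH$ for a random monotone DNF $H$ with at most $4^t$ terms in
expectation, where $0<Z\le(m+1)(1+2^t)\le4^t$. Now
\[
 \ip g{u^r\Xi}=\frac{\E[g^2u^r]}{2\gamma}
   +\ip g{(|x|+\tfrac12)P(u)}+\ip g{(|x|+\tfrac12)\mathcal E(u)}.
\]
The middle term vanishes, because $g\in\W$ and $(|x|+\frac12)P(u)$ is a polynomial
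in $|x|$ of degree at most $d$. By Lemma~\ref{lem:mixture} and \eqref{eq:hoeffding},
$\norm{\mathcal E(u)}_2\le2^{1-Kt}$, so the last term has magnitude at most
$(m+1)2^{1-Kt}$. Since $g^2\le2^w$,
\[
 \E[g^2u^r]\ge(1-\eta)^r\bigl(1-2^{w+1}e^{-K^2t/2}\bigr)\ge2^{-t}.
\]
Therefore $\ip g{u^r\Xi}\ge2^{-w/2-t-2}$, and dividing by $Z$ gives
$\E_H\ip g{u^rH}\ge2^{-w}$.

It remains to discard the large formulas. By \eqref{eq:hoeffding},
$\E u^r\le(1+\eta)^r+2^{r+1}e^{-K^2t/2}\le2^t$, so $|\ip g{u^rH}|\le2^w$ for every
$H$. By Markov's inequality, $H$ has more than $2^{4w}$ terms with probability at
most $2^{-3w}$. These outcomes contribute at most $2^{-2w}$ to the expectation. Some
remaining outcome thus has $\ip g{u^rH}\ge2^{-w}-2^{-2w}\ge2^{-2w}$.
\end{proof}

\section{Cancelling the intermediate Fourier levels}\label{sec:greedy}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
Start with $G=T_1$, a conjunction of $16w$ variables, and write
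$\rho=\norm{\M G}_2$. By \eqref{eq:norms}, initially $\rho\le2^{-15w}$. We claim that
if $G$ satisfies (G1) and (G2) and
\[
 2^{-Kt-w}<\rho\le2^{-15w},
\]
then one more constituent $T\wedge H$ of the form allowed in (G1) multiplies
$\rho^2$ by at most $1-2^{-9w}$. This suffices. After $2^{10w}-1$ such steps we would
have $\rho^2\le\exp(-2^{w-1})<2^{-2Kt-2w}$, so (G3) is reached with at most $2^{10w}$
constituents.

\paragraph{Choice of the constituent.}
Set
\[
 g=-\M G/\rho,\qquad r=\lceil\log(1/\rho)\rceil+6w.
\]
Then $21w\le r\le2Kt$. Take $H$ from Lemma~\ref{lem:direction}, and let $T$ be a
random conjunction of length $r$, identified with its set of variables. Since
$\E_TT=2^{-r}u^r$,
\begin{equation}\label{eq:gain}
 \E_T\ip g{TH}\ge2^{-r-2w}.
\end{equation}
Adding the constituent changes $G$ by $D_T=TH(1-G)$.

\paragraph{Repetitions and overlaps.}
For $A\subseteq[m]$ with $|A|\le r$, let $Y_A$ count the draws of $T$ that lie in $A$
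or repeat an earlier draw. Then $|T\cup A|=r+|A|-Y_A$. Each draw is counted with
conditional probability at most $2r/m$, so
\[
 \E\,2^{8Y_A}\le\exp(2^9r^2/m)\le2^t.
\]
Call $T$ \emph{good} if $Y_\varnothing\le w$. A good $T$ has at least $r-w\ge16w$
distinct variables. Using $\norm g_\infty\le2^{w/2}$, the other outcomes contribute to
\eqref{eq:gain} at most
\[
 2^{w/2}\,\E\bigl[2^{-r+Y_\varnothing}\mathbf 1_{Y_\varnothing>w}\bigr]
 \le2^{w/2-r-7w+t}\le2^{-r-5w}.
\]
To bound the overlap with $G$, choose a set $A_i$ of $16w$ variables in each existing
trigger $T_i$. Then
\[
 \E_T|\ip g{THG}|\le2^{w/2}\sum_{i=1}^I\E\,2^{-|T\cup A_i|}
 \le2^{w/2+10w}\,2^{-r-16w+t}\le2^{-r-5w}.
\]
Subtracting both bounds from \eqref{eq:gain}, we find a good $T$ with
\[
 \ip g{D_T}\ge2^{-r-2w-1}.
\]

\paragraph{Decrease of the residual.}
For this $T$ we have $\norm{D_T}_1\le2^{w-r}$, so \eqref{eq:norms} gives
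$\norm{\M D_T}_2^2\le2^{3w-2r}$. The choice of $r$ ensures
$\rho2^{-6w-1}\le2^{-r}\le\rho2^{-6w}$. Hence
\begin{align*}
 \norm{\M(G+D_T)}_2^2
 &=\rho^2-2\rho\ip g{D_T}+\norm{\M D_T}_2^2\\
 &\le\rho^2-\rho\,2^{-r-2w}+2^{3w-2r}\\
 &\le\rho^2\bigl(1-2^{-8w-1}+2^{-9w}\bigr)\le\rho^2\bigl(1-2^{-9w}\bigr).
\end{align*}
This proves the claim and the theorem.
\end{proof}

\end{document}
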